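# The Price in Cardinality of Lifetime Counts in Continually Released Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Babashah, Chaturvedi, Henzinger, and Steiner (2026) release private synthetic data for $n$ users over $T$ time steps using exactly $n$ rows. For every pattern of length at most $k$, they approximately preserve the number of users whose history *ends with* the pattern. We show that this cannot be extended to *lifetime counts*, the number of users whose history *contains* the pattern. For binary data we prove three results. (1) Suppose $2^k$ and $T/k$ exceed a fixed power of $\log n$. For a small constant $c>0$, every $(\ln n,c/n)$-differentially private continual mechanism with error at most $cn$ needs $n2^k/(k\,\mathrm{polylog}\,n)$ rows. This holds even if the output may have missing entries and the analyst subtracts public padding. (2) With these two allowances, $O(k^22^kn)$ rows suffice for error $\widetilde O(k\sqrt{T/\rho})$ under $\rho$-zCDP. (3) With exactly $n$ rows, no subtraction, $\rho=1$ and $T=2^k$, the optimal expected error, maximized over $n$, is doubly exponential in $k$. The lower bounds use no computational assumption, and all three results have categorical versions.

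## 1 Introduction

A longitudinal study records one value per user at each of $T$ time steps. A continual synthetic data mechanism receives these records one column at a time and must publish a synthetic column in response to each. Published entries cannot be changed, and the whole output must be differentially private (DP) with respect to each user's row.

Bun et al. (2024) introduced this model. Their mechanism preserves *suffix counts*, the number of users whose last $k$ bits equal a given pattern. It pads the dataset with a number of rows exponential in $k$, whose public contribution the analyst can subtract. Babashah et al. (2026) removed the padding. With exactly $n$ rows they obtain error $O(\ell^2\sqrt{kT/\rho}\,\ln(nkT/\beta))$ for all pattern lengths $\ell\le k$, with probability $1-\beta$ under $\rho$-zCDP. They also handle alphabets of size $d$ at a cost polylogarithmic in $d$.

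Suffix counts measure point prevalence: how many households have been in poverty for the last three months? Longitudinal studies are also run to measure lifetime prevalence: how many households have *ever* been in poverty for three consecutive months? We call this a *lifetime count*. For categorical data and $k=1$, it is the number of distinct users who have visited each category. Lifetime counts are monotone, and each user contributes to each of them at most once. They are easy to release continually as numbers, and they can be realized by $n$ synthetic rows offline. This leads to our question:

*How many rows does a continually released private synthetic dataset need in order to preserve lifetime counts?*

### 1.1 Our contributions

The exponential inflation that Babashah et al. eliminated is unavoidable for lifetime counts, and it multiplies $n$ instead of being added to it. Below, the error is the maximum over all times and all patterns of length at most $k$ over an alphabet of size $d\ge2$.

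**Theorem 1** (Informal version of Theorem 4). *There are constants $c,C>0$ such that the following holds for large $n$, $d^k\ge\log^Cn$ and $T\ge k\log^Cn$. An $(\ln n,c/n)$-DP continual mechanism that has error at most $cn$ with probability $1/2$ must use more than*
$$n\cdot\max\left\{1+c,\ \frac{d^{k-1}}{k\log^Cn}\right\}$$
*rows. This holds even if synthetic entries may be missing and public offsets are subtracted from the counts.*

**Theorem 2** (Informal version of Theorem 5). *With missing entries and public offsets, a $\rho$-zCDP continual mechanism achieves error $\widetilde O(k\sqrt{T\log d/\rho})$ using $O(k^2d^kn)$ rows. For $k=1$, it suffices to use $2n+\widetilde O(d\sqrt{T/\rho})$ rows, with missing entries but no offsets.*

Consider a fixed alphabet and parameters for which Theorem 1 applies and the error in Theorem 2 is below $cn$. In the model with missing entries and offsets, the optimal inflation factor is then $d^k$, up to factors polynomial in $k$ and $\log n$. Table 1 shows that the obstacle is the combination of continual release and few rows.

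| Statistic | Release | Rows | Error |
|---|---|---|---|
| Suffix counts | continual, synthetic | $n$ | $\mathrm{polylog}\,n$ (Babashah et al.) |
| Lifetime counts | continual, numbers only | none | $\mathrm{polylog}\,n$ (Lemma 9) |
| Lifetime counts | offline, synthetic | $n$ | $\mathrm{polylog}\,n$ (Remark 2) |
| Lifetime counts | continual, synthetic | at most the bound in Theorem 1 | $\Omega(n)$ |
| Lifetime counts | continual, synthetic, with missing entries and offsets | $12k^22^kn$ | $\mathrm{polylog}\,n$ |

Table 1: Binary data with $\rho=1$, where $k$ and $T$ are polylogarithmic in $n$ and satisfy the hypotheses of Theorem 1.

The hypothesis on $d^k$ cannot be dropped, since for fixed $d$, $k$ and $T$ there is an error bound independent of $n$. Our last result locates that bound.

**Theorem 3** (Informal version of Theorem 6). *Let $\rho=1$ and let $T=d^k$ be large. For continual mechanisms with exactly $n$ rows and no offsets, the optimal expected error, maximized over $n$, lies between $2^{\Omega(d^k/k)}$ and $2^{O(d^k)}$.*

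The polynomial dependence on $k$ for suffix counts thus becomes doubly exponential. For $k=1$, the polylogarithmic dependence on $d$ becomes $2^{\Theta(d)}$.

## 2 Technical Overview

This section outlines the arguments. Complete proofs are in Appendices C to F.

**Lifetime counts can test a clause.** Introduce two categories $(i,0)$ and $(i,1)$ for each Boolean variable $v_i$. At step $i$, every user reports $(i,v_i)$. Suppose all users satisfy the clause that forbids $v_1=v_2=v_3=0$. Then each user has yet to visit one of $(1,0),(2,0),(3,0)$, and we let the user visit it next. These three lifetime counts rise by $n$ in total.

A synthetic row that has visited all three cannot contribute to the rise. If there are only about $n$ rows, almost all of them must therefore satisfy the clause. The clause can be chosen after the rows have committed to their assignments.

**Auditing the rows.** Each user $x$ starts by reporting its index and a random secret $z_x$. By privacy, almost no synthetic row starts with a correct pair $(x,z_x)$. The users then prove that their pairs are correct by opening a path in a hash tree over all the secrets. Each hash function is drawn after its input has been written. A synthetic row is thus committed to an input before it could search for a collision, and no cryptographic assumption is needed.

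With two-bit hashes this takes $O(\log n)$ variables and gives Theorem 3. For Theorem 1, a false row must violate a constant fraction of the clauses, so cheating in a few rounds must be useless. We hash every level of a tree of height $r$ in each of $2r$ rounds, and the row restates its encoded history after each round. Any $r+1$ faithful rounds carry a false claim up to the root, where it is exposed. A probabilistically checkable proof (PCP) of proximity makes the resulting inconsistency locally visible.

**Making the padding useless.** We next spell each category as a word of length $k$ that starts with a common long *marker*. A row contains few patterns during the short audit. Unless the padding is exponentially large, some marker therefore has a negligible public offset. Its true lifetime count is at most $n$, so only about $n$ synthetic rows may display it. The other rows cannot take part in the audit.

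**The padded mechanism.** For each pattern $s$ we reserve rows that repeatedly display all of $s$ except its last symbol. They complete $s$ when a private counter asks for it. A short preamble shows these rows the proper suffixes of $s$, so a completion changes only one count. During the preamble, separate rows compensate for side effects on shorter patterns.

**Comparison with Prior Work.** Forcing synthetic rows to carry certificates is the idea of Dwork et al. (2009), and Ullman & Vadhan (2011) made the certificates locally checkable with PCPs. Those results concern efficient offline mechanisms and assume one-way functions. Here the offline problem is solvable, and irrevocability replaces the computational assumption.

Our short audit combines hash trees (Merkle, 1987) with round-by-round challenges as in sum-check (Lund et al., 1992). Restating encoded histories comes from probabilistically checkable debates (Condon et al., 1997; see also Drucker, 2011). The clause test adapts a gadget used for online stochastic matching by Papadimitriou et al. (2021). We know of no earlier lower bound on the number of synthetic rows needed for lifetime counts.

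## 3 Conclusion

Cardinality preservation is possible for suffix counts, but in the regime of Theorem 1 it fails for lifetime counts of the same patterns. Our lower bounds are worst-case and asymptotic, and the constants in Theorem 1 come from a PCP. Three questions remain open: (1) the exact constant inflation for $k=1$; (2) the gap of a factor $d$ between Theorems 1 and 2 for large alphabets; and (3) whether Theorem 2 can be achieved without missing entries.

## References

J. Abowd et al. An uncertainty principle is a price of privacy-preserving microdata. *NeurIPS*, 2021.

N. Babashah, A. Chaturvedi, M. Henzinger, and T. A. Steiner. Cardinality-preserving continual release of private synthetic longitudinal data. arXiv:2612.48806, 2026.

A. Bar-Noy, R. Motwani, and J. Naor. The greedy algorithm is optimal for on-line edge coloring. *Information Processing Letters*, 1992.

E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.*, 2006.

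G. Bernardini, P. Bille, I. L. Gørtz, and T. A. Steiner. Differentially private substring and document counting with near-optimal error. arXiv:2412.13813, 2024.

S. R. Blackburn. Non-overlapping codes. *IEEE Trans. Inf. Theory*, 2015. arXiv:1303.1026.

M. Bun, M. Gaboardi, M. Neunhoeffer, and W. Zhang. Continual release of differentially private synthetic data from longitudinal data collections. *Proc. ACM Manag. Data*, 2024.

M. Bun and T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*, 2016.

M. Bun, T. Steinke, and J. Ullman. Make up your mind: The price of online queries in differential privacy. *SODA*, 2017.

T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Trans. Inf. Syst. Secur.*, 2011.

A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 1997.

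I. Dinur. The PCP theorem by gap amplification. *J. ACM*, 2007.

A. Drucker. Efficient probabilistically checkable debates. *RANDOM*, 2011.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

C. Dwork, M. Naor, O. Reingold, G. N. Rothblum, and S. Vadhan. On the complexity of differentially private data release: Efficient algorithms and hardness results. *STOC*, 2009.

C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 1992.

R. C. Merkle. A digital signature based on a conventional encryption function. *CRYPTO*, 1987.

J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680, 2023.

C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *EC*, 2021.

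J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. *TCC*, 2011.

## A Other Related Work

At time $T$, lifetime counts are the document counts that Bernardini et al. (2024) release offline. The lifetime count of the pattern $1$ is also the simplest cumulative query of Bun et al. (2024). Abowd et al. (2021) prove an accuracy cost of requiring microdata offline, and Bun et al. (2017) separate online from offline query answering. In our problem, each requirement alone permits small error.

For $k=1$, assigning first visits to rows is online edge coloring of a bipartite multigraph. Times and categories are the vertices, and rows are the colors. Our mechanism for $k=1$ is greedy coloring (see Bar-Noy et al., 1992). Naor et al. (2023) give upper and lower bounds for online multigraph coloring. Their lower bound does not apply here, because our mechanism also sees the true rows, which form a valid coloring. Only privacy prevents it from copying them.

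## B Preliminaries

Logarithms written $\log$ are binary. A dataset $D$ has $n$ rows in $\Sigma^T$, where $|\Sigma|=d\ge2$. Two datasets are neighbors if they differ in one row. A *pattern* is a word over $\Sigma$ of length between $1$ and $k$, so there are at most $2d^k$ patterns. The *lifetime count* $L_s^t$ is the number of rows whose first $t$ entries contain $s$ as a contiguous subword.

**Definition 1.** A *continual mechanism with $N$ rows* outputs a table $\widehat D$ with $N$ rows in $(\Sigma\cup\{\bot\})^T$, where $\bot$ denotes a missing entry. Column $t$ of $\widehat D$ depends only on the mechanism's coins and the first $t$ columns of $D$.

The mechanism comes with a fixed *weight* $\theta>0$ and fixed real *offsets* $o_s^t$, none of which depend on the data. If $\widehat L_s^t$ denotes the lifetime counts of $\widehat D$, its error is
$$\mathrm{err}=\max_{s,\,t\in[T]}\left|\theta\widehat L_s^t-o_s^t-L_s^t\right|.$$
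It is *$(\alpha,\beta)$-accurate* if $\Pr[\mathrm{err}\le\alpha]\ge1-\beta$ for every $D$. The *mass* of a set $A$ of rows is $\theta|A|$, and the total mass is $W=\theta N$. We set $L_s^0=\widehat L_s^0=o_s^0=0$.

The output model of Babashah et al. has $N=n$, $\theta=1$, zero offsets and no missing entries. Subtracting padding corresponds to nonzero offsets. Comparing proportions corresponds to $\theta=n/N$.

### B.1 Tools

A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbors $D,D'$ and all events $S$. We use the following properties of zCDP (Bun & Steinke, 2016):

- It composes additively and is closed under post-processing.
- Gaussian noise of variance $\sigma^2$ on a vector of $\ell_2$-sensitivity $\Delta$ gives $\Delta^2/(2\sigma^2)$-zCDP.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP for every $\delta\in(0,1)$.

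We represent a *clause* by the partial assignment it forbids, that is, by a set $J$ of pairs $(i,b)$ with distinct indices $i$. An assignment $v$ *violates* $J$ if $v_i=b$ for all $(i,b)\in J$. The *width* of $J$ is $|J|$.

A set of words of equal length is *comma-free* if, in a concatenation of any two of them (possibly equal), words of the set occur only at the two aligned positions.

**Lemma 1** (Known results).

1. *(PCPs of proximity; Ben-Sasson et al., 2006; Dinur, 2007.) There are constants $q\in\mathbb N$, $\gamma_0\in(0,1]$ and a polynomial $p$ with the following property. For every Boolean circuit of size at most $S$, counting inputs, there is a nonempty list of clauses of width at most $q$ over the inputs and $p(S)$ auxiliary variables such that:*
   - *every accepted input extends to an assignment that violates no clause;*
   - *if an input has relative Hamming distance at least $1/32$ from every accepted input, then each extension violates at least a $\gamma_0$ fraction of the clauses.*
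2. *(Gilbert–Varshamov.) For every message length $u$ there is a systematic binary linear code of length $O(u)$ and relative distance at least $1/4$.*
3. *(Blackburn, 2015, Theorem 8 of the arXiv version.) There is a constant $c_0\in(0,1]$ such that $\Sigma^k$ contains a comma-free set of size at least $c_0d^k/k$, for all $d\ge2$ and $k\ge1$.*

Part 1 follows from the usual constant-query formulation by listing one clause for each rejecting view of each local test. Blackburn states part 3 for non-overlapping codes, which are comma-free, and for $k\ge2$. For $k=1$ take $\Sigma$.

## C Audits

In this section we construct the interactive tests that the hard dataset will carry out. Fix $r\ge1$. A *table of secrets* $z$ assigns a string $z_x\in\{0,1\}^{3r}$ to each $x\in\{0,1\}^r$. A *claim* is a pair $(x,w)\in\{0,1\}^r\times\{0,1\}^{3r}$. It is *true* if $w=z_x$ and *false* otherwise.

**Definition 2.** An *audit* with $V$ variables, width $q$ and soundness $\gamma$ consists of:

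- Boolean variables $v_1,\dots,v_V$, split into consecutive, possibly empty blocks $B_0,\dots,B_R$;
- independent random challenges $\omega=(\omega_1,\dots,\omega_R)$ with a fixed distribution;
- a fixed map that decodes each assignment of $B_0$ to a claim;
- for each $z$ and $\omega$, a nonempty list $\Phi(z,\omega)$ of clauses of width at most $q$.

A *strategy* assigns each block $B_j$ as a function of $\omega_1,\dots,\omega_j$. In particular, its claim is fixed. We require two properties for every $z$.

1. *Completeness.* For each $x$ there is an *honest* strategy that never violates a clause of $\Phi(z,\omega)$. Its assignment of $B_0$ depends only on $(x,z_x)$.
2. *Soundness.* Every strategy with a false claim violates a uniformly random clause of $\Phi(z,\omega)$ with probability at least $\gamma$, over $\omega$ and the clause.

Both constructions use the complete binary tree with leaves $\{0,1\}^r$. The children of a node $y$ are $0y$ and $1y$. The ancestor of $x$ at height $i$ is $x_{>i}=x_{i+1}\cdots x_r$, and the root is the empty word $\emptyset$.

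**Lemma 2.** *There is an audit with $14r$ variables, width $9$ and soundness $(3/4)^{r+1}/(2^9(4r+1))$.*

*Proof.* Let $\Gamma=\mathbb F_2^2$. The first challenge is a uniform matrix $H\in\mathbb F_2^{2\times3r}$ with columns $H_1,\dots,H_{3r}$. For $i\in[r]$, challenge $i+1$ is a uniform function $h_i:\Gamma^2\to\Gamma$. Label each leaf by $f(x)=Hz_x$, and each node $y$ at height $i\ge1$ by $f(y)=h_i(f(0y),f(1y))$.

Block $B_0$ is the claim $(x,w)$. For $i\in[r]$, block $B_i$ contains a pair $a_i=(a_i^0,a_i^1)\in\Gamma^2$. Block $B_1$ also contains $\sigma_1,\dots,\sigma_{3r}\in\Gamma$, and $B_{r+1}$ is empty. This makes $4r+4r+6r$ variables. With $\sigma_0=0$, impose the constraints
$$\sigma_j=\sigma_{j-1}+w_jH_j\quad(j\in[3r]),\qquad a_1^{x_1}=\sigma_{3r},$$
$$a_{i+1}^{x_{i+1}}=h_i(a_i)\quad(1\le i<r),\qquad h_r(a_r)=f(\emptyset).$$
These $4r+1$ constraints each involve at most nine variables. Let $\Phi$ list one clause for each violating assignment of each constraint, so $|\Phi|\le2^9(4r+1)$. The honest strategy uses $w=z_x$, the correct partial sums, and the pairs $a_i^*=(f(0x_{>i}),f(1x_{>i}))$.

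Now take a strategy with $w\ne z_x$. With probability $3/4$ we have $Hw\ne Hz_x$. Both $a_i$ and $a_i^*$ are determined before $h_i$ is drawn. Hence, given the earlier challenges, the implication "$a_i\ne a_i^*\Rightarrow h_i(a_i)\ne h_i(a_i^*)$" holds with probability at least $3/4$. All $r+1$ of these events hold together with probability at least $(3/4)^{r+1}$.

Suppose they hold and all constraints are satisfied. Then $a_1^{x_1}=Hw\ne f(x)$, so $a_1\ne a_1^*$. If $a_i\ne a_i^*$ with $i<r$, then $a_{i+1}^{x_{i+1}}=h_i(a_i)\ne f(x_{>i})$, so $a_{i+1}\ne a_{i+1}^*$. By induction $h_r(a_r)\ne f(\emptyset)$, a contradiction. Thus some clause is violated whenever the events hold. □

**Lemma 3.** *There are absolute constants $q\in\mathbb N$ and $\gamma\in(0,1]$ such that for every $r\ge2$ there is an audit with $r^{O(1)}$ variables, width $q$ and soundness $\gamma$.*

*Proof.* Let $R=2r$ and $\kappa=\lceil\log(2R(r+1))\rceil$. The challenge of round $j\in[R]$ is a uniform matrix $H_j\in\mathbb F_2^{\kappa\times2\kappa R}$. All inputs to $H_j$ below are padded with zeros to length $2\kappa R$.

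**Labels.** In round $j$, every node $y$ has an input $I_j(y)$ and a label $f_j(y)=H_jI_j(y)$. For a leaf $x$, let $I_j(x)=z_x$. For an internal node $y$, let
$$I_j(y)=\big(f_{j'}(0y),f_{j'}(1y)\big)_{j'<j}.$$
All inputs of round $j$ are determined by $z,H_1,\dots,H_{j-1}$.

**Transcripts.** A *transcript* $\tau$ consists of a claim $(x,w)$ and pairs $a_{i,j}=(a_{i,j}^0,a_{i,j}^1)\in(\mathbb F_2^\kappa)^2$ for $i\in[r]$ and $j\in[R]$. Its own versions of the inputs are $I_{0,j}(\tau)=w$ and $I_{i,j}(\tau)=(a_{i,j'})_{j'<j}$ for $i\ge1$. Call $\tau$ *valid* if for every $j$,
$$H_jI_{i,j}(\tau)=a_{i+1,j}^{x_{i+1}}\quad(0\le i<r),\qquad H_jI_{r,j}(\tau)=f_j(\emptyset).$$
Write $\tau|_j$ for $\tau$ with all pairs from rounds after $j$ set to zero.

The honest transcript of $x$ has $w=z_x$ and $a_{i,j}=(f_j(0x_{>i}),f_j(1x_{>i}))$. It is valid. Its truncation $\tau|_j$ does not depend on challenges after $H_j$, and $\tau|_0$ depends only on $(x,z_x)$.

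Say that round $j$ *separates* a transcript $\tau$ with index $x$ if, for all $0\le i\le r$,
$$I_{i,j}(\tau)\ne I_j(x_{>i})\quad\Longrightarrow\quad H_jI_{i,j}(\tau)\ne f_j(x_{>i}).$$
This depends on $\tau$ only through $\tau|_{j-1}$. We claim:
$$\text{a valid transcript with a false claim is separated by at most }r\text{ rounds.}\tag{1}$$

Suppose that rounds $j_0<\dots<j_r$ all separate it. We show by induction that $I_{i,j_i}(\tau)\ne I_{j_i}(x_{>i})$. For $i=0$ this says $w\ne z_x$. If it holds for some $i<r$, then separation and validity give $a_{i+1,j_i}^{x_{i+1}}\ne f_{j_i}(x_{>i})$. Since $j_i<j_{i+1}$, these are corresponding entries of $I_{i+1,j_{i+1}}(\tau)$ and $I_{j_{i+1}}(x_{>i+1})$, which completes the induction. For $i=r$, separation contradicts the validity condition at the root. This proves (1).

**Variables and clauses.** Let $\mathrm{Enc}$ encode transcripts as in Lemma 1(2), with block length $b$. Block $B_0$ has $Rb$ bits. For $j\in[R]$, block $B_j$ contains a word $Y_j$ of $b$ bits. Consider the circuit on these $2Rb$ bits that accepts exactly when, for some valid $\tau$,
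$$B_0=\mathrm{Enc}(\tau|_0)^R\qquad\text{and}\qquad Y_j=\mathrm{Enc}(\tau|_j)\ \text{ for all }j\in[R].$$
Here the exponent denotes repetition. The circuit reads $\tau$ from the systematic part of $Y_R$. Only the matrices and the $R$ root labels are hard-wired, so its size is at most a fixed polynomial in $r$.

Let $\Phi$ be the list of clauses that Lemma 1(1) gives for this circuit, and put the auxiliary variables in $B_R$. The honest transcript gives completeness.

Let $\widehat\tau_0$ be the transcript whose $R$-fold repeated encoding is nearest to $B_0$. For $j\ge1$, let $\widehat\tau_j$ be the transcript whose encoding is nearest to $Y_j$. Break ties by a fixed rule. We decode $B_0$ to the claim of $\widehat\tau_0$.

**Soundness.** Fix a strategy with a false claim. The transcript $\widehat\tau_{j-1}$ is determined before $H_j$ is drawn, and $H_j$ maps two fixed distinct inputs to the same label with probability $2^{-\kappa}$. So with probability at least $1-R(r+1)2^{-\kappa}\ge1/2$, every round $j$ separates $\widehat\tau_{j-1}$. Assume this event, and let $\tau$ be any valid transcript.

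- If $\tau|_0\ne\widehat\tau_0$, then $B_0$ differs from $\mathrm{Enc}(\tau|_0)^R$ in at least $Rb/8$ positions, by the distance of the code.
- If $\tau|_0=\widehat\tau_0$, then $\tau$ has a false claim. By (1), at least $R/2$ rounds $j$ do not separate $\tau$. Each such round has $\tau|_{j-1}\ne\widehat\tau_{j-1}$. Hence $j\ge2$, and $Y_{j-1}$ differs from $\mathrm{Enc}(\tau|_{j-1})$ in at least $b/8$ positions.

In both cases the strategy's $2Rb$ bits are at distance at least $Rb/16$ from the accepted input given by $\tau$. This is relative distance at least $1/32$ from every accepted input. Lemma 1(1) gives soundness $\gamma=\gamma_0/2$. □

## D The Lower Bound

We now prove the lower bound for arbitrary weights and offsets.

**Theorem 4.** *There are absolute constants $c,C>0$ and $n_0$ with the following property. Let $n\ge n_0$, $d^k\ge\log^Cn$ and $T\ge k\log^Cn$. Every continual mechanism that is $(\ln n,c/n)$-DP and $(cn,1/2)$-accurate has total mass*
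$$W>n\cdot\max\left\{1+c,\ \frac{d^{k-1}}{k\log^Cn}\right\}.$$

**Remark 1.** For large $n$, the privacy hypothesis is implied by $1$-zCDP. Taking $\theta=1$ gives Theorem 1. Taking $\theta=n/N$ gives $W=n$, so under these hypotheses no fixed number of rows makes the synthetic *proportions* accurate to within $c$.

### D.1 The hard dataset

Fix $r$ with $m:=2^r\le n$, an audit with parameters $V,q,\gamma$, and a number $K$ of *phases*. Index $m$ of the users by $\{0,1\}^r$, and call the others *dummies*.

Each phase has its own *items* $(i,b)$ for $0\le i\le V$ and $b\in\{0,1\}$. Assign to the $Q=2K(V+1)$ items distinct codewords from a comma-free set of patterns of a common length $\ell\le k$. A *step* is a run of $\ell$ columns. A user *reports* an item in a step by spelling its codeword.

**Algorithm 1: One phase of the hard dataset**

1. Draw a uniform table $z$, challenges $\omega$, and a uniform clause $J$ of $\Phi(z,\omega)$.
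2. Give user $x$ the value $v_0=1$ and its honest values $v_1,\dots,v_V$. Give each dummy $v_0=\dots=v_V=0$.
3. In step $i=0,\dots,V$, every user reports $(i,v_i)$.
4. In step $V+1$, every user reports the first item of $J\cup\{(0,1)\}$ that it has not yet reported.

Line 4 is possible for indexed users by completeness, and for dummies because they have not reported $(0,1)$. We run $K$ independent phases in succession. They occupy $T_0=\ell K(V+2)\le kQ$ columns, and any later columns hold a fixed symbol. The dataset is drawn in advance, without looking at the mechanism's output.

**Definition 3.** Fix a phase.

- A row *takes* an item in a step if the first occurrence of the item's codeword in that row ends at the last column of the step.
- The *assignment* of a synthetic row has $\widehat v_i=1$ if the row takes $(i,1)$ in step $i$, and $\widehat v_i=0$ otherwise.
- $G$ is the set of synthetic rows with $\widehat v_0=1$.
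- $\psi$ is the fraction of $G$ whose decoded claim is true, and $\phi$ is the fraction of $G$ that violates $J$. If $G$ is empty, set $\psi=0$ and $\phi=1$.

Any row takes at most one item per step, and takes each item at most once. A true row takes every item it reports, because the code is comma-free and no user reports an item twice.

**Lemma 4.** *For an $(\varepsilon,\delta)$-DP continual mechanism, every phase satisfies $\mathbb E[\psi]\le e^\varepsilon/m^2+m\delta$.*

*Proof.* Let $Z$ be the claim of a uniformly random row of $G$, or a failure symbol if $G$ is empty. It is a post-processing of the output through the last step of block $B_0$. Up to that step, $z_x$ affects only the row of user $x$.

Fix $x$, the earlier phases and all other secrets. Let $Z'$ be the same variable when $z_x$ is replaced by zeros. For every value $w$, privacy gives
$$\Pr[Z=(x,w)\mid z_x=w]\le e^\varepsilon\Pr[Z'=(x,w)]+\delta.$$
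Averaging over the $m^3$ values of $w$ gives $\Pr[Z=(x,z_x)]\le e^\varepsilon/m^3+\delta$. Summing over $x$ proves the lemma. □

**Lemma 5.** *Fix a phase, and let $\mathcal F$ consist of the mechanism's coins, the randomness of earlier phases, and the current table $z$. Then $\mathcal F$ determines $\psi$, and $\mathbb E[\phi\mid\mathcal F]\ge\gamma(1-\psi)$.*

*Proof.* Given $\mathcal F$, the input through block $B_j$ is a function of $\omega_1,\dots,\omega_j$. Since the mechanism is continual, so is the output. Hence $G$ and all claims are fixed, and the assignment of each synthetic row is a strategy in the sense of Definition 2. The clause $J$ affects the input only after these assignments are complete. Apply soundness to each row of $G$ with a false claim. □

**Lemma 6.** *Let $A$ be the set of synthetic rows that contain some codeword within the first $T_0$ columns. Let $\alpha,\Lambda\ge0$, and suppose $o_s^t-o_s^{t-1}\ge-2\alpha$ for all $s,t$. On any outcome with $\mathrm{err}\le\alpha$ and $\theta|A|\le n+\Lambda$, every phase satisfies*
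$$\phi\,m\le(q+1)(\Lambda+12\alpha).$$

*Proof.* For every pattern $s$ and time $t$,
$$\theta(\widehat L_s^t-\widehat L_s^{t-1})\ge(L_s^t-L_s^{t-1})+(o_s^t-o_s^{t-1})-2\alpha\ge L_s^t-L_s^{t-1}-4\alpha.$$
So the mass of rows taking an item in a step is at least the number of users reporting it there, minus $4\alpha$. In particular, $\theta|G|\ge m-4\alpha$.

Put $S_i=\{(i,0),(i,1)\}$ for $i\le V$, and $S_{V+1}=J\cup\{(0,1)\}$. Say that a row *misses* step $i$ if it takes no item of $S_i$ in that step. All $n$ users report an item of $S_i$ in step $i$. Thus the rows that do not miss it have mass at least $n-4\alpha|S_i|$, and they all lie in $A$. The rows of $A$ that miss step $i$ therefore have mass at most $\Lambda+4\alpha|S_i|$.

Consider a row of $G\subseteq A$ that violates $J$. If it misses none of the at most $q$ steps indexed by the variables of $J$, then it has already taken every item of $S_{V+1}$. In that case it misses step $V+1$. Hence
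$$\phi\,\theta|G|\le q(\Lambda+8\alpha)+\Lambda+4(q+1)\alpha.$$
Combining this with $\phi m\le\phi\,\theta|G|+4\alpha$ proves the lemma. □

### D.2 Controlling the padding

Accuracy itself restricts the offsets.

**Lemma 7.** *If a mechanism is $(\alpha,1/2)$-accurate, then for all patterns $s$, times $t\in[T]$ and lengths $\lambda\in[k]$,*
$$o_s^t-o_s^{t-1}\ge-2\alpha\qquad\text{and}\qquad\sum_{\mu\in\Sigma^\lambda}\max\{o_\mu^t-\alpha,0\}\le Wt.$$

*Proof.* Take a constant dataset in which $s$ never occurs, and an outcome with $\mathrm{err}\le\alpha$. Then
$$o_s^t\ge\theta\widehat L_s^t-\alpha\ge\theta\widehat L_s^{t-1}-\alpha\ge o_s^{t-1}-2\alpha.$$
On the same outcome, $\max\{o_\mu^t-\alpha,0\}\le\theta\widehat L_\mu^t$ for every $\mu$. A row contains at most $t$ patterns of length $\lambda$ by time $t$, so these terms sum to at most $\theta Nt$. □

**Lemma 8.** *Let $Q\ge2$ and $d^{k-1}\ge2^{10}Q^6$. There is a length $\lambda\in[k-1]$ with $d^\lambda\ge d^{k-1}/Q$ such that, for at least half of all $\mu\in\Sigma^\lambda$, some comma-free set of $Q$ words of length $k$ has common prefix $\mu$.*

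*Proof.* Let $\lambda=k-\lceil\log_dQ\rceil$, so that $d^\lambda\ge d^{k-1}/Q$. We have $d^{(k-1)/2}\ge32Q^3$ and $d^{(k-1)/2}\ge2^{(k-1)/2}\ge k^2/8$. Multiplying these gives $d^{k-1}\ge4k^2Q^3$. Hence $d^\lambda\ge(2kQ)^2$, and in particular $\lambda\ge1$.

Fix distinct words $u_1,\dots,u_Q\in\Sigma^{k-\lambda}$ and consider the words $\mu u_e$. If they are not comma-free, then $\mu$ occurs in some $\mu u_e\mu$ at a shift $i\in[k-1]$. Index $y=\mu u_e$ cyclically modulo $k$. The occurrence means that $y_p=y_{p+i}$ for all $p\in[\lambda]$.

Fix $e$ and $i$, and follow the permutation $p\mapsto p+i$ from a position of $\mu$. If we reach a position of $u_e$, the starting symbol is determined. Otherwise we are on a cycle inside $\mu$, of length at least two, on which $y$ is constant. So at most $d^{\lambda/2}$ words $\mu$ satisfy these equalities. A union bound over $e$ and $i$ excludes at most $kQd^{\lambda/2}\le d^\lambda/2$ words. □

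*Proof of Theorem 4.* Let $r=\lfloor\log n\rfloor$, so $n/2<m\le n$, and use the audit of Lemma 3. Set
$$K=\lceil6/\gamma\rceil,\qquad c=\frac{\gamma}{128(q+1)},\qquad\alpha=cn.$$
Since $Q=r^{O(1)}$, we can choose $C$ so that $P:=\log^Cn\ge2^{10}Q^7/c$ for large $n$. Then $T_0\le kQ\le T$. Suppose that a mechanism satisfies the hypotheses and has $W\le n\max\{1+c,\ d^{k-1}/(kP)\}$.

**Choosing the code.** We choose the codewords so that
$$\mathrm{err}\le\alpha\quad\Longrightarrow\quad\theta|A|\le n+4cn.\tag{2}$$

First suppose $d^{k-1}<2^{10}Q^6$. Then $d\ge P/d^{k-1}\ge Q$ and $W\le(1+c)n$. We use $Q$ distinct symbols as codewords, and (2) holds because $\theta|A|\le W$.

Otherwise Lemma 8 applies, and we use codewords of length $k$. By Lemma 7, one of the at least $d^\lambda/2$ markers $\mu$ supplied by Lemma 8 has
$$o_\mu^{T_0}\le\alpha+\frac{2WT_0}{d^\lambda}\le\alpha+\frac{2WkQ^2}{d^{k-1}}.$$
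We use the code with this marker. If $W\le(1+c)n$, then (2) is again immediate. If not, then $W\le nd^{k-1}/(kP)$, and so $o_\mu^{T_0}\le\alpha+2nQ^2/P\le3cn$. Every row of $A$ contains $\mu$ by time $T_0$. Thus $\mathrm{err}\le\alpha$ gives
$$\theta|A|\le\theta\widehat L_\mu^{T_0}\le n+o_\mu^{T_0}+\alpha\le n+4cn.$$

**Accuracy makes violations rare.** Write $\phi_p,\psi_p$ for the quantities of phase $p$. By (2) and Lemmas 6 and 7, $\mathrm{err}\le\alpha$ implies $\phi_pm\le16(q+1)cn=\gamma n/8$ for every $p$. As $m>n/2$,
$$\Pr[\phi_p<\gamma/4\text{ for all }p]\ge1/2.\tag{3}$$

**Privacy makes violations common.** Lemma 4 gives $\mathbb E[\psi_p]\le2/m+c$. We have $K\le7/\gamma$ and hence $2Kc<1/8$. By Markov's inequality, for large $n$,
$$\Pr[\psi_p>1/2\text{ for some }p]\le2K(2/m+c)<1/4.$$

Let $U_p$ be the event that $\psi_p\le1/2$ and $\phi_p<\gamma/4$. Condition on the information $\mathcal F$ of Lemma 5 for phase $p$, which determines $\psi_p$ and $U_1,\dots,U_{p-1}$. If $\psi_p\le1/2$, then $\mathbb E[\phi_p\mid\mathcal F]\ge\gamma/2$. Since $\phi_p\le1$, this implies $\Pr[\phi_p\ge\gamma/4\mid\mathcal F]\ge\gamma/4$. Therefore
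$$\Pr[U_1\cap\dots\cap U_K]\le(1-\gamma/4)^K\le e^{-3/2}<1/4.$$
The probability in (3) is thus less than $1/4+1/4$, a contradiction. □

## E The Padded Mechanism

This section gives the upper bound on the number of rows. For $\rho>0$ and $\beta\in(0,1)$, put
$$\alpha_0=2\log(2T)\sqrt{\frac{2kT}{\rho}\ln\frac{4d^kT}{\beta}}.$$

**Theorem 5.** *There is a $\rho$-zCDP, $(\alpha_0,\beta)$-accurate continual mechanism with $\theta=1$ and at most $12k^2d^kn$ rows. It uses missing entries and offsets. For $k=1$ there is one with $2n+\lceil2d\alpha_0\rceil$ rows, missing entries and zero offsets.*

We start from private counters, which are a standard application of the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011).

**Lemma 9.** *One can continually release, under $\rho$-zCDP, integers $\widetilde L_s^t\in[0,n]$ that are nondecreasing in $t$ and vanish for $t<|s|$. With probability at least $1-\beta$, they satisfy $|\widetilde L_s^t-L_s^t|\le\alpha_0$ for all $s,t$.*

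*Proof.* For each pattern and each dyadic interval in $[T]$, count the users whose first occurrence of the pattern ends in the interval. A row has at most $kT$ first occurrences, so it contributes a $0/1$ vector with at most $kT\log(2T)$ ones. Gaussian noise of variance $kT\log(2T)/\rho$ therefore gives $\rho$-zCDP.

Each $L_s^t$ is a sum of at most $\log(2T)$ of these counts, all available at time $t$. A Gaussian tail bound and a union bound over at most $2d^kT$ pairs $(s,t)$ give error at most $\alpha_0/2$.

Round each estimate to the nearest integer in $[0,n]$, which at most doubles its error. Set the estimates with $t<|s|$ to zero and take running maxima. Neither operation increases the maximum error, since $L_s^t$ is nondecreasing and vanishes for $t<|s|$. □

**Remark 2.** Offline, we can output an $n$-row dataset whose lifetime counts are nearest to $\widetilde L$ in maximum norm. The true dataset is a candidate, so the error is at most $2\alpha_0$. We make no claim about the running time of this step.

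Let $\mathrm{pre}(s)$ be $s$ without its last symbol, and let $\mathrm{suf}(s)$ be $s$ without its first symbol. We work with vectors indexed by patterns. Let $\mathbf e_s$ be the unit vector of $s$. Let $\mathbf b_u$ be the indicator of the suffixes of $u$ that do not occur in $\mathrm{pre}(u)$. If a row has displayed only $\mathrm{pre}(u)$ and then completes $u$, it adds exactly $\mathbf b_u$ to the lifetime counts.

**Lemma 10.** *For every pattern $s$ we have $\mathbf e_s=\sum_u\chi_{u,s}\mathbf b_u$, where $\chi_{u,s}\in\{-1,0,1\}$ and $\chi_{u,s}=0$ unless $u$ is a suffix of $s$.*

*Proof.* The support of $\mathbf b_u$ contains $u$. If it contains a suffix of $u$, it also contains every longer suffix. So the indicator of all nonempty suffixes of $s$, minus $\mathbf b_s$, is the indicator of all nonempty suffixes of a shorter, possibly empty suffix of $s$. By induction, the indicator of all nonempty suffixes of $s$ is a sum of vectors $\mathbf b_u$ over distinct suffixes $u$. Subtracting the corresponding sum for $\mathrm{suf}(s)$ leaves $\mathbf e_s$. □

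*Proof of Theorem 5.* The mechanism post-processes the counters of Lemma 9, so it is $\rho$-zCDP. Let $F_s^t=\widetilde L_s^t-\widetilde L_s^{t-1}$. These are nonnegative integers with $\sum_tF_s^t\le n$. It suffices to make $\widehat L_s^t-\widehat L_s^{t-1}-F_s^t$ a fixed public number for all $s,t$, because the running sums of these numbers can serve as offsets. Every entry not specified below is $\bot$, and columns after $T$ are ignored.

**Times $t<2k$.** For each such $t$ and each pattern $u$ with $|u|\le t$, let $p_u=2nd^{k-|u|}$ and reserve $2p_u$ rows. They all display $\mathrm{pre}(u)$ in the columns ending at $t-1$. At time $t$, exactly
$$g_u^t=p_u+\sum_s\chi_{u,s}F_s^t$$
of them display the last symbol of $u$. At most $2d^{k-|u|}$ patterns end with $u$, so $0\le g_u^t\le2p_u$.

Before time $t$ these rows are public, and after time $t$ they are blank. Since $F_s^t=0$ for $|s|>t$, Lemma 10 shows that at time $t$ they add
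$$\sum_{|u|\le t}g_u^t\,\mathbf b_u=\sum_sF_s^t\,\mathbf e_s+\sum_{|u|\le t}p_u\mathbf b_u$$
to the counts. The last sum is public. These times use at most $2k\cdot k\cdot4nd^k=8k^2d^kn$ rows.

**Times $t\ge2k$.** For each pattern $s$ and each residue modulo $k+1$, reserve $n$ rows. Their *slots* are the times $t\ge2k$ with that residue. They display $\mathrm{suf}(s)$ in the first $|s|-1$ columns, and $\mathrm{pre}(s)$ immediately before each slot. Column $k$ and the column after each slot remain blank.

At slot $t$, choose $F_s^t$ of these rows that have never filled a slot, and give them the last symbol of $s$. Enough rows exist because $\sum_tF_s^t\le n$.

A chosen row contains $s$ for the first time, since all its earlier nonblank runs were shorter than $s$. Every proper suffix of $s$ already occurred in $\mathrm{suf}(s)$. So filling the slot adds exactly $\mathbf e_s$. All other first occurrences in these rows happen before their first slot and are public. These times use at most $2(k+1)d^kn\le4k^2d^kn$ rows.

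**The case $k=1$.** At time $t$, process the symbols in turn. Give symbol $a$ to $F_a^t$ rows that have never displayed $a$ and are still blank in column $t$, or to all such rows if there are fewer.

On the accuracy event of Lemma 9, $\sum_aF_a^t\le n+2d\alpha_0$. At most $n$ rows have displayed any given symbol. Hence $2n+\lceil2d\alpha_0\rceil$ rows never run short on this event, and $\widehat L=\widetilde L$. □

## F The Error with Exactly $n$ Rows

Finally, we return to the output model of Babashah et al.

**Theorem 6.** *Consider $\rho$-zCDP continual mechanisms with $N=n$, $\theta=1$ and zero offsets.*

1. *There is an absolute constant $c_1>0$ such that the following holds when $\rho\le1$, $T\ge d^k$, and $n$ and $d^k$ exceed an absolute constant. Every such mechanism has an input on which*
$$\mathbb E[\mathrm{err}]\ge c_1\min\left\{\sqrt n,\ 2^{c_1d^k/k}\right\}.$$
2. *For all parameters, some such mechanism has no missing entries and satisfies $\mathbb E[\mathrm{err}]\le4d^k\,2^{2d^k}T^{3/2}/\sqrt\rho$ on every input.*

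*Proof.* For part 1, let
$$r=\min\left\{\lfloor\log n\rfloor,\ \left\lfloor\frac{c_0d^k}{30k}\right\rfloor\right\}.$$
We may assume that $r$ exceeds any given constant, because $k\le\log(d^k)$. Run one phase of Algorithm 1 with the audit of Lemma 2. It needs $28r+2\le30r$ codewords, which Lemma 1(3) supplies. It occupies $k(14r+2)\le d^k\le T$ columns.

For large $m=2^r$, the mechanism is $(\ln m,m^{-2})$-DP. Lemma 4 gives $\mathbb E[\psi]\le2/m\le1/2$, and Lemma 5 then gives $\mathbb E[\phi]\ge\gamma/2$.

Apply Lemma 6 to each outcome with $\alpha=\mathrm{err}$, $\Lambda=0$ and $q=9$. It gives $\phi m\le120\,\mathrm{err}$. Therefore
$$\mathbb E[\mathrm{err}]\ge\frac{2^r\gamma}{240}=\Omega\!\left(\frac{(3/2)^r}{r}\right)=\Omega(2^{r/2}).$$
Some fixed dataset attains at least this expectation, which proves part 1.

For part 2, define the *state* of a row at time $t$ as the set of patterns it contains so far, together with its last $\min(t,k-1)$ symbols. There are at most $S=2^{2d^k}d^{k-1}$ states at each time, and the next state is determined by the current state and the next symbol.

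At time $t$, form the true histogram of pairs (state at time $t-1$, symbol at time $t$). Add Gaussian noise of variance $T/\rho$ to each bin, and round to the nearest nonnegative integer. The histogram has $\ell_2$-sensitivity $\sqrt2$, so the $T$ releases together are $\rho$-zCDP. The $\ell_1$ error $\xi_t$ of the rounded histogram satisfies $\mathbb E[\xi_t]\le2Sd\sqrt{T/\rho}$.

For each state, add or remove units in its $d$ bins, keeping them nonnegative, until they sum to the number of synthetic rows in that state. Extend those rows according to the adjusted bins.

Let $e_t$ be the $\ell_1$ distance between the true and synthetic state histograms, with $e_0=0$. The adjustment at time $t$ changes at most $e_{t-1}+\xi_t$ units. Merging bins by their next state cannot increase $\ell_1$ distance, so $e_t\le e_{t-1}+2\xi_t$. Every lifetime count is a sum of state counts. Hence $\mathrm{err}\le2\sum_{t\le T}\xi_t$, and taking expectations proves part 2. □
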